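# More Degrees of Freedom at Every Mean: A Stein Phenomenon for Submodels

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodel is known to have more effective degrees of freedom than the model containing it when the true mean is unfavorably placed. We ask whether it can have more wherever the mean is placed. For Gaussian errors of a given variance, the answer turns on the number three. Linear regression on $p$ predictors has such a submodel if and only if $p\ge3$. The submodel can be discrete, its excess can be a fixed fraction of $p$ at any bounded signal-to-noise ratio, and the slowest possible decay of the excess is of order $1/(\|\mu\|^2\log^2\|\mu\|)$. Best subset regression has such a submodel if and only if the subset size is at least three. A closed convex model has one if and only if it contains a three-dimensional affine subspace.

## 1 Introduction

Suppose we observe $y\sim N(\mu,\sigma^2I_n)$ and fit it by least squares over a nonempty closed set $M\subseteq\mathbb R^n$, which we call a model. The effective degrees of freedom of the fit $\hat y$ (Efron, 1986) are

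$$\mathrm{DF}(\mu,M)=\frac1{\sigma^2}\sum_{i=1}^n\operatorname{Cov}(y_i,\hat y_i).$$

Janson, Fithian and Hastie (2015) showed that this quantity can be a poor measure of the size of $M$. They drew it as a heatmap over $\mu$ for the union of the two coordinate axes in the plane. Along the diagonals it is unbounded, although the whole plane has only two degrees of freedom.

The same heatmap has valleys along the axes, where the DF is close to 1 and the expected ordering is restored. Must there always be such valleys? We say that a proper submodel $A\subsetneq B$ **overtakes** $B$, at noise level $\sigma$, if

$$\mathrm{DF}(\mu,A)\ge \mathrm{DF}(\mu,B)\qquad\text{for every }\mu\in\mathbb R^n.$$

It overtakes $B$ **strictly** if the inequality is always strict. Our question is which models can be overtaken.

As a first attempt, take $n=\sigma=1$ and round $y$ to the nearest multiple of $\delta$. Poisson summation gives

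$$\mathrm{DF}(\mu,\delta\mathbb Z)=1+2\sum_{j\ge1}(-1)^je^{-2\pi^2j^2/\delta^2}\cos(2\pi j\mu/\delta).$$

The average over a period is exactly 1. This suggests a conservation law: a submodel can move degrees of freedom from one mean to another, but any surplus must be paid for somewhere.

The surplus must indeed be paid for on the line and in the plane. In $\mathbb R^3$ it need not be. If we keep the direction of $y$ and round its length to a suitable grid, the fit has more than three degrees of freedom at every $\mu$.

### 1.1 Dimension Three in Classical Statistics

The usual estimate of a normal mean is admissible in dimensions one and two, and inadmissible from dimension three on. Brown (1971) tied this threshold to the recurrence of diffusions, and Stein (1981) built improved estimates from positive superharmonic functions, which can be nonconstant only when $n\ge3$.

We borrow these ideas, with a difference of expected training errors in the role of the superharmonic function. The new difficulty is that this function cannot be chosen freely. It must come from the squared distance to a set, which vanishes on the set and so cannot itself be positive and superharmonic.

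### 1.2 Degrees of Freedom of Nested Models

Kaufman and Rosset (2014) found non-monotone DF for the Lasso and for constrained ridge regression. They also proved that a convex subset of a linear model never has more DF than the linear model. Janson et al. (2015) showed that every closed non-convex model has a mean at which its DF diverges as $\sigma\to0$.

Hansen and Sokol (2014) represented the DF of any closed model through the second derivatives of a convex function, and their representation is our starting point. The contribution of model search has been studied further by Tibshirani (2015), Mikkelsen and Hansen (2018), and Tibshirani and Rosset (2019). For estimation risk rather than DF, Al-Ghattas (2026) gives reversals between nested convex sets, both at a fixed mean and in the worst case.

The DF reversals in this literature occur at selected means. To our knowledge, reversal at all means has not been considered. We settle it for every convex model and every best subset model, and so for all the constrained least squares methods named by Janson et al.

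## 2 Preliminaries

Write $d_M(y)$ for the distance from $y$ to $M$ and $P_My$ for a nearest point. Let $Z$ be a standard normal vector, with density $\varphi$. The letters $c$ and $C$ denote positive constants that may change from line to line. Standard facts on superharmonic functions can be found in Armitage and Gardiner (2001).

**Theorem 1** (cf. Hansen and Sokol, 2014). *For every model $M$,*

$$\mathrm{DF}(\mu,M)=n-\tfrac12\Delta_\mu\,\mathbb E\,d_M^2(y).$$

*Proof.* The function

$$V(y)=\tfrac12\{\|y\|^2-d_M^2(y)\}=\sup_{a\in M}\{a\cdot y-\tfrac12\|a\|^2\}$$

is convex, and every nearest point to $y$ is a subgradient at $y$. Hence $\hat y$ is almost everywhere unique and equal to $\nabla V(y)$. It grows at most linearly, so $\nabla_\mu\mathbb EV(y)=\mathbb E\hat y$. Differentiating the Gaussian density then gives $\Delta_\mu\mathbb EV(y)=\sigma^{-2}\mathbb E[(y-\mu)\cdot\hat y]$, which is the DF. ∎

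All the classes of models we consider are closed under rescaling, so we take $\sigma=1$ unless stated otherwise. For $A\subseteq B$ put

$$D=d_A^2-d_B^2\ge0,\qquad g(\mu)=\mathbb E\,D(\mu+Z).$$

Then

$$\mathrm{DF}(\mu,A)-\mathrm{DF}(\mu,B)=-\tfrac12\Delta g(\mu).\tag{1}$$

Thus a proper submodel overtakes $B$ exactly when its expected extra training error $g$ is superharmonic. Both $D$ and $g$ depend only on the projection of their argument onto the affine hull of $B$, which may therefore replace $\mathbb R^n$.

**Lemma 1.** *Suppose $A$ overtakes $B$, and let $G=g-\inf g$. Then:*

*(a) $n\ge3$, and $G(y)\ge c(1+\|y\|)^{2-n}$ for all $y$;*

*(b) every point of $B$ is within distance $\rho_n$ of $A$, where $\rho_n$ depends only on $n$.*

*Proof.* The function $D$ is zero on $A$ and positive on $B\setminus A$. Gaussian convolution is injective on functions of polynomial growth, so $g$ is not constant. A nonnegative superharmonic function on $\mathbb R$ or $\mathbb R^2$ is constant, so $n\ge3$. The minimum principle gives $G>0$, and comparison with $\|y\|^{2-n}$ outside the unit ball gives (a).

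For (b), let $b\in B$ have $\rho=d_A(b)\ge1$, and let $a=P_Ab$. Within distance $\rho/4$ of $b$ we have $D\ge(3\rho/4)^2-(\rho/4)^2=\rho^2/2$. Since $D(a+Z)\le\|Z\|^2$, the mean value inequality gives

$$n\ge g(a)\ge\mathbb E\,g\big(a+\sqrt{\rho^2-1}\,Z\big)=\mathbb E\,D(a+\rho Z)\ge\frac{\rho^2}2\,\mathbb P(\|Z-u\|\le\tfrac14),$$

where $u$ is a unit vector. This bounds $\rho$ in terms of $n$. ∎

**Remark 1.** Gaussian smoothing preserves superharmonicity. Overtaking at one noise level therefore implies overtaking at all higher levels, and likewise for strict overtaking. It cannot persist as $\sigma\to0$, because (b) rescales to $d_A\le\rho_n\sigma$ on $B$. Part (b) also shows that no cone overtakes another cone.

## 3 Examples

The size of the excess in both examples is described by

$$\psi(s)=\frac1{(2+s)\log^2(2+s)},\qquad s\ge0.$$

### 3.1 Rounded Best Subset Regression Example

Let $B$ be a closed union of linear subspaces. Linear, best subset and reduced-rank regression all have this form. Define

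$$h(t)=\{\log(e^4+t)\}^{-1/2},\qquad \gamma(t)=\int_0^th(u)\,du,$$

$$B_\delta=\{x\in B:\ \|x\|=\gamma(j\delta)\text{ for some integer }j\ge0\}.$$

Least squares over $B_\delta$ computes the fit over $B$ and rounds its length to the grid.

The grid is chosen by the following heuristic. Rounding with local spacing $s$ adds about $s^2/12$ to the training error (Bennett, 1948), together with an oscillation that the noise damps by about $e^{-2\pi^2/s^2}$. The spacing should shrink slowly enough for the first term to be superharmonic, and fast enough for the second to be negligible.

**Theorem 2.** *Let $B$ be a closed union of linear subspaces, each of dimension at least three. There is a function $\eta(\mu)\ge c\,\psi(\|\mu\|^2)$ such that, as $\delta\to0$,*

$$\mathrm{DF}(\mu,B_\delta)-\mathrm{DF}(\mu,B)=\delta^2\{1+O(\delta)\}\,\eta(\mu)$$

*uniformly over $\mu\in\mathbb R^n$. There is also a closed discrete set $A\subset B$ with*

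$$\mathrm{DF}(\mu,A)-\mathrm{DF}(\mu,B)\ge c\,\psi(\|\mu\|^2)\quad\text{for all }\mu.$$

*The constants depend only on $B$.*

The proof is in Appendix A. For small $\delta$, the theorem gives an infinite increasing chain of models

$$B_\delta\subset B_{\delta/2}\subset B_{\delta/4}\subset\cdots\subset B$$

along which the DF strictly decreases at every mean. This includes the means at which every model in the chain is correct.

### 3.2 Linear Regression Example

When $B$ is a $p$-dimensional subspace, we can also say how large the excess can be. Identify $B$ with $\mathbb R^p$.

**Theorem 3.** *If $p\le2$, no submodel overtakes $\mathbb R^p$. If $p\ge3$, then:*

*(a) there is a closed discrete set $A\subset\mathbb R^p$ with*

$$\mathrm{DF}(\mu,A)\ge p\,\{1+c\,\psi(\|\mu\|^2/p)\}\quad\text{for all }\mu,$$

*where $c>0$ is an absolute constant;*

*(b) there is a finite $C_p$ such that every $A$ overtaking $\mathbb R^p$ satisfies*

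$$\liminf_{\|\mu\|\to\infty}\frac{\mathrm{DF}(\mu,A)-p}{\psi(\|\mu\|^2)}\le C_p.$$

The proof is in Appendix B. By (a), a model with no continuous parameters can have more DF than the saturated model everywhere, and more by a fixed percentage wherever $\|\mu\|^2/p$ is bounded. By (b), the rate $1/(\|\mu\|^2\log^2\|\mu\|)$ cannot be improved.

Superharmonicity alone would allow any power of the logarithm greater than one. The power two comes from the requirement that $D$ be a squared distance.

## 4 Geometric Picture

Imagine the mean moving as a Brownian motion. By (1), a submodel overtakes $B$ when its extra training error drifts downward from every starting point. A nonnegative quantity can do this only if the motion has somewhere to escape to.

Room to escape in $\mathbb R^n$ is not enough, because the extra training error is tied to the geometry of $B$. Suppose $B$ is convex. Seen from far away in a normal direction, $B$ reduces to one of its faces, and the question reappears on that face. Repeating this reduction leaves only the directions in which $B$ is entirely unconstrained.

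**Theorem 4.** *A closed convex model can be overtaken if and only if it contains a three-dimensional affine subspace. In that case it can be overtaken strictly.*

The proof is in Appendix C. The submodel is allowed to be any closed set.

For example, the constrained Lasso and constrained ridge regression can be overtaken exactly when the predictors left out of the constraint have rank at least three. The number of constrained predictors plays no role. Isotonic regression and univariate convex regression cannot be overtaken. Convex regression on non-collinear points in the plane can be.

For a finite union of subspaces, the extra training error at most distant points is essentially a function of the fit. What matters is then whether the fit can escape. With subset size two it moves within planes, but it can also jump between them, and we must show that the jumps do not destroy recurrence.

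**Theorem 5.** *A finite union of linear subspaces of dimension at most two cannot be overtaken. Consequently, for every design $X$ and every $k\le\operatorname{rank}X$, best subset regression of size $k$ can be overtaken if and only if $k\ge3$. In that case it can be overtaken strictly.*

The proof is in Appendix D.

## 5 Discussion

One might read the known reversals of DF as accidents of where the mean lies, and expect a smaller model to be less optimistic at least somewhere. Theorems 4 and 5 say exactly when this reading is safe for convex and best subset models. It already fails for linear regression on three predictors. There a discrete submodel has larger expected training error and larger optimism, whatever the truth may be.

The overtaking submodels are constructed for the purpose, and by Remark 1 they must depend on a lower bound for the noise level. We have not optimized the constants, and the proofs use Gaussian errors. We also leave open the case of unions that mix subspaces of dimension at most two with subspaces of higher dimension.

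## Appendix A

*Proof of Theorem 2.* Since $\psi$ is decreasing, we may assume that $B$ spans $\mathbb R^n$. Throughout, $\delta\le1$ is small and constants do not depend on $\mu$ or $\delta$.

**Step 1: reduction to one variable.** Let

$$N(y)=\max\{u\cdot y:u\in B,\ \|u\|=1\}.$$

This is a norm, with $c\|y\|\le N(y)\le\|y\|$ and $\|\nabla N\|=1$ almost everywhere. The minimum of $\|y-x\|^2$ over $x\in B$ of length $s$ is $\|y\|^2-N(y)^2+(s-N(y))^2$. For the pair $B_\delta\subset B$ we therefore have $D=q_\delta\circ N$, where $q_\delta$ is the squared distance to the grid $\{\gamma(j\delta)\}_{j\ge0}$.

For bounded $F$ on $[0,\infty)$ define

$$TF(\mu)=-\tfrac12\Delta_\mu\mathbb E\,F(N(\mu+Z)).$$

By (1), we must estimate $Tq_\delta$. We use two formulas for $T$.

The product rule gives $\Delta(F\circ N)=F''(N)+F'(N)\Delta N$ as distributions whenever $F$ is $C^2$. Here $\Delta N$ is a nonnegative measure, because $N$ is convex. Also $N(y)=\sup_S\|P_Sy\|$, the supremum being over three-dimensional subspaces $S\subseteq B$. So $N^2/2-3\|y\|^2/(2n)$ is a continuous supremum of harmonic functions, and is subharmonic. This says that $1+N\Delta N\ge3$. Hence $\nu=\Delta N-2/N$ is a nonnegative measure, of polynomial growth by homogeneity.

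Put $LF(s)=-F''(s)-2F'(s)/s$. For bounded $C^2$ functions $F$ with bounded derivatives,

$$TF(\mu)=\frac12\int\varphi(y-\mu)\,\big\{LF(N(y))\,dy-F'(N(y))\,\nu(dy)\big\}.\tag{2}$$

Polar coordinates give the second formula, valid for all bounded $F$:

$$TF(\mu)=\int_0^\infty F(s)K(s)\,ds,\qquad K(s)=-\frac{s^{n-1}}2\int_{\|u\|=1}(\Delta\varphi)\Big(\frac{su}{N(u)}-\mu\Big)\frac{du}{N(u)^n}.$$

The function $K$ is entire. For complex $s$ and $w=su/N(u)-\mu$, we have

$$|\Delta\varphi(w)|\le C(1+\|w\|^2)\,e^{(\|\operatorname{Im}w\|^2-\|\operatorname{Re}w\|^2)/2}$$

and $1+\|\mu\|\le C(1+\|\operatorname{Re}w\|)(1+|s|)$. Hence

$$|K(s)|\le C(1+\|\mu\|)^{-3}(1+|s|)^Ce^{C(\operatorname{Im}s)^2}.\tag{3}$$

**Step 2: removing the oscillation.** For $\lambda\in[0,1]$ set

$$a(t)=\frac{\gamma(t+\delta)-\gamma(t)}\delta,\qquad b(t)=(1-\lambda)\gamma(t)+\lambda\gamma(t+\delta),\qquad f(t)=a(t)^3K(b(t)).$$

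Parametrizing each grid interval by $\lambda$ gives

$$Tq_\delta=\delta^2\int_0^1\min(\lambda,1-\lambda)^2\,\Big\{\delta\sum_{j\ge0}f(j\delta)\Big\}\,d\lambda.\tag{4}$$

We compare the sum with an integral by the classical contour argument for the trapezoidal rule (see Trefethen and Weideman, 2014). Let $\Gamma_\pm$ be the curves

$$t=\xi-\delta/2\pm i\log(1+\xi),\qquad \xi\ge0.$$

The function $h$ is analytic for $\operatorname{Re}t\ge-1$, with $|h(t)|\le h(\operatorname{Re}t)$. On and between the curves, $a$ is therefore bounded, and

$$|b(t)-b(\operatorname{Re}t)|^2\le h(\operatorname{Re}t)^2\log^2(1+\xi)\le\log(1+\xi).$$

By (3), $|f(t)|\le C(1+\|\mu\|)^{-3}(1+\xi)^C$ in this region. For fixed $\mu$, the Gaussian factor in $K$ also makes $f$ decay there faster than any power of $\xi$. Closing the contour on vertical lines through $\delta(\mathbb Z+\frac12)$, the residue theorem gives

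$$\delta\sum_{j\ge0}f(j\delta)-\int_{-\delta/2}^\infty f(t)\,dt=\sum_\pm\int_{\Gamma_\pm}\frac{f(t)\,dt}{e^{\mp2\pi it/\delta}-1}.$$

The curves stay at distance at least $\delta/8$ from $\delta\mathbb Z$, so the denominators have modulus at least $c(1+\xi)^{2\pi/\delta}$. The right side is thus at most

$$C(1+\|\mu\|)^{-3}\int_0^\infty(1+\xi)^{C-2\pi/\delta}\,d\xi\le C\delta(1+\|\mu\|)^{-3}$$

in modulus.

Define $F_{\delta,\lambda}$ by $F_{\delta,\lambda}(b(t))=a(t)^3/b'(t)$ for $t\ge-\delta$. It is uniformly bounded, and its domain contains $[0,\infty)$. Substitute $s=b(t)$ in $\int f$. Since $|b(-\delta/2)|\le\delta$, bound (3) lets us move the lower limit to zero with an error of the same order. Thus

$$\delta\sum_{j\ge0}f(j\delta)=TF_{\delta,\lambda}(\mu)+O\big(\delta(1+\|\mu\|)^{-3}\big),\tag{5}$$

uniformly in $\lambda$.

**Step 3: the main term.** Define $F_0$ by $F_0(\gamma(t))=h(t)^2$. At $s=\gamma(t)$ we have $F_0'=2h'<0$ and $F_0''=2h''/h>0$. With $\ell=\log(e^4+t)\ge4$,

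$$|h'|=\frac{\ell^{-3/2}}{2(e^4+t)},\qquad h''=\frac{|h'|}{e^4+t}\Big(1+\frac3{2\ell}\Big),\qquad \{(e^4+t)h\}'=\Big(1-\frac1{2\ell}\Big)h.$$

The last identity gives $s\le\frac87(e^4+t)h$, and so $sF_0''\le\frac87\cdot\frac{11}8|F_0'|=\frac{11}7|F_0'|$. Also $s\ge t/\sqrt\ell$, which gives $e^4+t\le C(1+s)\sqrt\ell$ and $\ell\le C\log(2+s)$. Therefore

$$LF_0(s)\ge\frac{3|F_0'(s)|}{7s}\ge c\,\psi(s^2).\tag{6}$$

Put $\eta=TF_0/12$. Restricting (2) to $\|y-\mu\|\le1$ shows that $\eta(\mu)\ge c\,\psi(\|\mu\|^2)$.

We now compare $F_{\delta,\lambda}$ with $F_0$. The functions $h$, $-h'$ and $h''$ are positive on $[-1,\infty)$ and have bounded logarithmic derivatives. Given $s\ge0$, write $s=b(t)=\gamma(t_0)$, so that $t_0\in[t,t+\delta]$. For $i=0,1,2$, both $a^{(i)}(t)$ and $b^{(i+1)}(t)$ are averages of $h^{(i)}$ over $[t,t+\delta]$. Each therefore equals $h^{(i)}(t_0)\{1+O(\delta)\}$. Differentiating $a^3/b'$ with respect to $s$ gives

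$$F_{\delta,\lambda}'=F_0'+O(\delta|h'|),\qquad F_{\delta,\lambda}''=F_0''+O\big(\delta h''/h+\delta h'^2/h^2\big),$$

with $h$ and its derivatives evaluated at $t_0$. As $h'^2\le hh''$, both relative errors are $O(\delta)$. By (6), both $|F_0'|/s$ and $F_0''$ are at most $C\,LF_0$, so also $LF_{\delta,\lambda}=\{1+O(\delta)\}LF_0$. The two terms in (2) are nonnegative for $F_0$, and we conclude that

$$TF_{\delta,\lambda}=\{1+O(\delta)\}\,TF_0.$$

Combine this with (4) and (5). Since $\int_0^1\min(\lambda,1-\lambda)^2d\lambda=1/12$ and $(1+\|\mu\|)^{-3}\le C\eta(\mu)$, the stated expansion follows.

**Step 4: a discrete submodel.** Fix a small $\delta$, and let $0<\epsilon<1$. Choose a locally finite $A\subset B_\delta$ such that each $x\in B_\delta$ is within $\epsilon(1+\|x\|)^{-4}$ of $A$. We have $\|P_{B_\delta}y\|\ge N(y)-1$ and $d_{B_\delta}(y)\le\|y\|$, so

$$0\le d_A^2(y)-d_{B_\delta}^2(y)\le C\epsilon(1+\|y\|)^{-3}.$$

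Convolving with $|\Delta\varphi|$ shows that the DF of $A$ and of $B_\delta$ differ by at most $C\epsilon(1+\|\mu\|)^{-3}$. For small $\epsilon$ this is everywhere less than half the excess of $B_\delta$ over $B$. ∎

## Appendix B

*Proof of Theorem 3.* The case $p\le2$ is Lemma 1(a).

**Part (a).** Split the coordinates into $m=\lfloor p/3\rfloor$ blocks, each of size 3, 4 or 5. In each block use the discrete set of Theorem 2, and let $A$ be the product. Only three sets are involved, so the constants are absolute. The DF adds over blocks and $\psi$ is convex. Writing $\mu_{(i)}$ for the blocks of $\mu$, we get

$$\mathrm{DF}(\mu,A)-p\ge c\sum_{i=1}^m\psi(\|\mu_{(i)}\|^2)\ge c\,m\,\psi(\|\mu\|^2/m).$$

The claim follows from $m\ge p/5$ and $\psi(5s)\ge c\,\psi(s)$.

**Part (b).** Here constants depend only on $p$. Let $\eta=\mathrm{DF}(\cdot,A)-p=-\Delta g/2\ge0$. By Lemma 1(b), $D=d_A^2\le\rho_p^2$. Let $U$ be uniform on the unit ball and independent of $Z$. We first prove that

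$$\mathbb E\,D(U+RZ)\le C/\log R,\qquad R\ge3.\tag{7}$$

Choose a radial Schwartz probability density $\chi$ that is positive on the closed ball of radius $\rho_p+1$ and has Fourier transform supported in the unit ball. The normalized square of the inverse transform of a narrow, nonnegative radial bump will do. For $L\ge1$ let $\chi_L(x)=L^p\chi(Lx)$, and define $k_L$ by

$$\hat k_L(\xi)=2e^{\|\xi\|^2/2}\,\frac{\hat\chi(\xi)-\hat\chi(\xi/L)}{\|\xi\|^2}.$$

Since $\eta=-\frac12D*\Delta\varphi$, taking Fourier transforms shows that

$$D*\chi-D*\chi_L=\eta*k_L.$$

The function $(\hat\chi(\xi)-1)/\|\xi\|^2$ is smooth with bounded derivatives, because $\hat\chi$ is smooth and radial. So $\hat k_L$ is smooth, is supported in $\|\xi\|\le L$, and has derivatives up to order $p+1$ bounded by $CL^Ce^{L^2/2}$. It follows that $|k_L|\le Ce^{L^2}\omega$, where $\omega(x)=(1+\|x\|)^{-p-1}$.

Given $x$, let $a=P_Ax$, so that $\|x-a\|\le\rho_p$. From $D(a+z)\le\|z\|^2$ we get $(D*\chi_L)(a)\le C/L^2$. Using $\eta\ge0$,

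$$\mathbb E\,D(x+U)\le C(D*\chi)(a)\le\frac C{L^2}+Ce^{L^2}(\eta*\omega)(x).$$

Now average over $x=RZ$. As $g$ is bounded, moving the Laplacian onto the density of $RZ$ gives $\mathbb E\,\eta(RZ-z)\le C/R^2$ for every $z$. Hence

$$\mathbb E\,D(U+RZ)\le C/L^2+Ce^{L^2}/R^2,$$

and the choice $L^2=\log R$ proves (7).

Let $v(t)=\mathbb E\,D(U+\sqrt t\,Z)\ge0$. For $t>1$ the heat equation gives

$$v'(t)=-\mathbb E\,\eta(U+\sqrt{t-1}\,Z).$$

Suppose $\eta(\mu)\ge\alpha\,\psi(\|\mu\|^2)$ for all large $\|\mu\|$. Restricting to $1\le\|Z\|\le2$ gives $-v'(t)\ge c\alpha/(t\log^2t)$ for large $t$. Integrating from $R^2$ to infinity gives $v(R^2)\ge c\alpha/\log R$ for large $R$. By (7), $\alpha\le C_p$. ∎

## Appendix C

*Proof of Theorem 4.* In suitable orthogonal coordinates $B=\mathbb R^m\times K$, where the closed convex set $K$ contains no line. Then $m$ is the largest dimension of an affine subspace of $B$. If $m\ge3$, take $A_0\subset\mathbb R^m$ from Theorem 3(a). The DF adds over the two factors, so $A_0\times K$ strictly overtakes $B$.

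For $m\le2$ we use induction on $\dim B$, the case of a point being trivial. We may assume that $B$ has nonempty interior in $\mathbb R^n$. Suppose $A$ overtakes $B$. Then $n\ge3>m$ by Lemma 1.

**Step 1: an exposed face that meets $A$ lies in $A$.** Let $H=\{x:u\cdot x=\beta\}$ be a supporting hyperplane with outer unit normal $u$, and let $F=B\cap H\neq\emptyset$. For $M\in\{A,B\}$ and $t\ge0$ put

$$Q_M^t(y)=\min_{x\in M}\{\|y-x\|^2+2t(\beta-u\cdot x)\}.$$

Expanding $\|y+tu-x\|^2$ shows that

$$g(y+tu)=\mathbb E\,Q_A^t(y+Z)-\mathbb E\,Q_B^t(y+Z).$$

As $t\to\infty$, $Q_M^t$ increases to $d_{M\cap H}^2$, which we read as $\infty$ if $M\cap H$ is empty. There are two cases.

- If $A$ meets $F$, monotone convergence shows that $g(\cdot+tu)$ tends to the function $g$ of the pair $A\cap F\subseteq F$. The mean value inequality passes to the limit, so this function is superharmonic. The induction hypothesis gives $F\subseteq A$.
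- If $A$ misses $F$, the first expectation increases to infinity while the second stays below $\mathbb E\,d_F^2(y+Z)$. By Dini's argument, $g(y+tu)\to\infty$ uniformly for $y$ in compact sets.

**Step 2: the second case occurs for a null set of directions.** Let $(X_t,Y_t)$ be Brownian motion in $\mathbb R^m\times\mathbb R^{n-m}$, started at zero. Let $\tau_j$ be the first time $t\ge j$ with $\|X_t\|\le1$. This time is finite because $m\le2$, and equals $j$ if $m=0$.

The process $g(X_t,Y_t)$ is a nonnegative supermartingale, and $Y$ is independent of $X$. With $Z$ standard normal in $\mathbb R^{n-m}$ and independent of $X$, optional stopping gives

$$\mathbb E\,g(X_{\tau_j},\sqrt{\tau_j}\,Z)\le g(0).$$

By Fatou's lemma, the set of $z$ for which $\min_{\|x\|\le1}g(x,tz)\to\infty$ as $t\to\infty$ has measure zero.

Let $K_z$ be the set of maximizers of $z\cdot x$ over $K$, which may be empty. Step 1 now shows that $\mathbb R^m\times K_z\subseteq A$ for almost every $z$.

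**Step 3: $A$ contains the boundary of $B$.** We use three facts from Rockafellar (1970).

- If $K_z$ is a single point, then $K_{z'}$ is nonempty for $z'$ near $z$ and converges to that point as $z'\to z$. This is Theorems 25.1 and 23.4 and Corollary 24.5.1, applied to the support function of $K$.
- The exposed points of a closed convex set are dense in its extreme points (Theorem 18.6).
- A nonempty closed convex set containing no line has an extreme point (Corollary 18.5.3).

Since $A$ is closed, Step 2 and the first fact give $\mathbb R^m\times\{x\}\subseteq A$ for every exposed point $x$ of $K$. The second fact extends this to extreme points. By the third, every nonempty $K_z$ has an extreme point, which is then extreme in $K$. So every face $F$ in Step 1 meets $A$, and hence lies in $A$. Thus $\partial B\subseteq A$.

It follows that $D=0$ outside $B$, and in particular on an open half-space. Along a ray running perpendicularly into that half-space, $g$ decays faster than any power. This contradicts Lemma 1(a). ∎

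## Appendix D

*Proof of Theorem 5.* For $k\le\operatorname{rank}X$, the best subset model is a finite union of $k$-dimensional subspaces. The second assertion therefore follows from the first and Theorem 2.

Write $B$ as a union of subspaces of dimension at most two, none contained in another, and call these its components. By Theorem 3 we may assume there are at least two. Suppose $A$ overtakes $B$. Let $G$ and $\rho=\rho_n$ be as in Lemma 1, and write $P=P_B$. We will contradict $\inf G=0$.

**Step 1: $G$ is nearly a function of the fit.** For distinct components $S$ and $T$, consider the quadratic forms

$$d_T^2(y)-d_S^2(y)\qquad\text{and}\qquad d_T^2(P_Sy).\tag{8}$$

Neither vanishes identically, since $S\not\subseteq T$. Call $y$ *regular* if all of these forms have absolute value at least $\|y\|^{3/2}$. We claim that

$$G(y)\ge(1-\|y\|^{-2})\,G(Py)\quad\text{for regular }y\text{ of large norm}.\tag{9}$$

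Let $S$ be the component nearest to $y$. Let $\|z\|\le\|y\|^{1/4}$, and let $w$ be either $y+z$ or $P_Sy+z$. For each $T\ne S$, both forms in (8) are at least $\|y\|^{3/2}-C\|y\|^{5/4}>\rho^2$ at $w$.

By Lemma 1(b) and the second form, the nearest points of $A$ to $P_Sw$ lie in $S$. By the first form,

$$d_{A\cap S}^2(w)=d_S^2(w)+d_A^2(P_Sw)<d_T^2(w)\quad\text{for all }T\neq S.$$

Hence $D(w)=d_A^2(P_Sw)$, which is the same for the two choices of $w$. Since $D$ grows at most quadratically, the Gaussian tail bound shows that $|g(y)-g(Py)|$ decays faster than any power of $\|y\|$. Lemma 1(a) now gives (9).

If $Y$ is uniform on the ball with center $x$ and radius $s$, then

$$\mathbb P(Y\text{ is not regular})\le C(\|x\|+s)^{3/4}/s.\tag{10}$$

Indeed, for each form $Q$ choose a direction $v$ with $Q(v)\ne0$. Every line parallel to $v$ meets $\{|Q|\le t\}$ in a set of length at most $C\sqrt t$. Apply Fubini's theorem with $t=(\|x\|+s)^{3/2}$.

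**Step 2: a barrier.** Let $\Lambda$ be the union of the pairwise intersections of components. It consists of the origin and finitely many lines. Choose a continuous $\theta:\mathbb R^n\setminus\{0\}\to[0,1]$ that is homogeneous of degree zero, smooth off $\Lambda$, and equal to $d_\ell(x)/\|x\|$ on a conic neighborhood of each line $\ell\subseteq\Lambda$. For $0<\epsilon\le1$ let

$$\Phi(x)=1+\|x\|^{-0.02}+\|x\|^{-0.04}\theta(x)-\epsilon\log\|x\|.$$

We claim that each $x\in B$ with $r=\|x\|$ large has a radius $s$, between two fixed multiples of $r^{0.95}$, such that

$$\mathbb E\,\Phi(PY)\ge\Phi(x)+c\,r^{-0.12}\tag{11}$$

for $Y$ as in (10). The constants and the threshold for $r$ do not depend on $\epsilon$.

*Case 1: $d_\Lambda(x)\ge r^{0.95}$.* Let $S$ be the component containing $x$. There is a fixed $c_0\in(0,1]$ with $d_T(x)\ge c_0d_\Lambda(x)$ for all $T\ne S$. Take $s=c_0r^{0.95}/3$. Then $PY=P_SY$ is symmetric about $x$, has covariance $s^2/(n+2)$ times the identity on $S$, and ranges over a ball in $S$ that misses $\Lambda$.

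On $S\setminus\Lambda$, the $j$th derivatives of $\theta|_S$ are $O(r^{-j})$. This holds up to each line $\ell\subset S$, because near $\ell$ the function $\theta|_S$ is the absolute sine of the angle to $\ell$. Since $\dim S\le2$, the Laplacian within $S$ satisfies

$$\Delta_S(r^{-0.02}-\epsilon\log r)\ge(0.02)^2r^{-2.02}.$$

Taylor's theorem gives

$$\mathbb E\,\Phi(PY)-\Phi(x)\ge c\,s^2(r^{-2.02}-Cr^{-2.04})-Cs^3r^{-3},$$

which proves (11) in this case.

*Case 2: $d_\ell(x)<r^{0.95}$ for a line $\ell\subseteq\Lambda$.* Let $c_1$ be the mean absolute value of one coordinate of a uniform point in the unit ball. Take $s=2r^{0.95}/c_1$.

Components not containing $\ell$ are at distance at least $cr$ from $Y$, so $PY=P_TY$ for some component $T\supset\ell$. It follows that

$$P_\ell PY=P_\ell Y,\qquad d_\ell(PY)=\max_{T\supset\ell}d_\ell(P_TY).$$

Fix a unit vector $v\perp\ell$ in one of these components. Then $|v\cdot Y|\le d_\ell(PY)\le d_\ell(Y)\le Cr^{0.95}$. By symmetry, $\mathbb E|v\cdot Y|\ge\mathbb E|v\cdot(Y-x)|=c_1s$. Therefore

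$$\mathbb E\,d_\ell(PY)\ge d_\ell(x)+r^{0.95}.$$

Moreover, with $u=P_\ell x/\|P_\ell x\|$,

$$\|PY\|=r+u\cdot(Y-x)+O(r^{0.9}),$$

and the middle term has mean zero and size $O(r^{0.95})$. The radial terms of $\Phi$ thus change in expectation by $O(r^{-0.1})$. The remaining term, $\|x\|^{-1.04}d_\ell(x)$, increases in expectation by at least $r^{-0.09}-O(r^{-0.14})$. This proves (11) in the second case.

**Step 3: comparison.** Fix a large $R$, independent of $\epsilon$. On the set $\{x\in B:\|x\|\ge R/2\}$ we have $\Phi\le3$. The ratio $\Phi/G$ is continuous on this set and negative far from the origin.

Suppose the ratio has a positive maximum $\lambda$, attained at a point $x$ with $r=\|x\|\ge R$. Take $Y$ as in (11). Both $\|Y\|$ and $\|PY\|$ are at least $r/2$, so $\lambda G(PY)\ge\Phi^+(PY)$. The mean value inequality, (9) and (10) give

$$\begin{aligned}\Phi(x)=\lambda G(x)&\ge\lambda\,\mathbb E\,G(Y)\\&\ge(1-4r^{-2})\,\mathbb E\big[\Phi^+(PY);\,Y\text{ regular}\big]\\&\ge\mathbb E\,\Phi(PY)-Cr^{-0.2}.\end{aligned}$$

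For large $R$ this contradicts (11).

Any positive maximum is therefore attained where $\|x\|<R$. Hence $\Phi\le\lambda_0G$ on the whole set, with $\lambda_0=3/\min_{\|x\|\le R}G(x)$. This constant does not depend on $\epsilon$. Letting $\epsilon\to0$ gives $G\ge1/\lambda_0$ on the set, and the definition of $\lambda_0$ extends this bound to all of $B$.

Finally, fix any $x\in\mathbb R^n$ and let $Y$ be uniform on the ball of radius $s$ about $x$. As $s\to\infty$, (9) and (10) give

$$G(x)\ge\mathbb E\,G(Y)\ge\{1-o(1)\}/\lambda_0.$$

Thus $\inf G\ge1/\lambda_0>0$, a contradiction. ∎
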